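# Bent Valleys Trap Quantum Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Hamiltonian Descent (QHD) is attractive for non-smooth optimization because it can leave basins that capture the subgradient method. We ask the opposite question: can QHD be captured at a point that is not a local minimizer and that classical methods pass? We show that it can. A point attracts QHD whenever the Schrödinger operator built from the leading homogeneous part of the objective has a bound state, and every bend in a V-shaped valley creates one. For an explicit family of Lipschitz functions without spurious local minima, QHD converges globally from every initial state if and only if the valley is straight. At a right-angle bend, the subgradient method and Nesterov's flow both escape. We also prove that slowly driven QHD stalls at the kink of an exact penalty for a time exponential in the penalty weight. On a weakly convex family, the probability of permanent capture tends to one for every initial state.

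## 1 Introduction

Exact penalties are a common source of non-smooth objectives. Replacing a constraint $w(x)=0$ by the term $|w(x)|$ cuts a V-shaped valley into the landscape. If the constraint has a kink, as the complementarity condition $\min(x_1,x_2)=0$ does, the valley has a bend.

We consider the minimization of a continuous function $f:\mathbb R^d\to\mathbb R$. Quantum Hamiltonian Descent [2] evolves a wave function by

$$
i\partial_t\Psi=H(t)\Psi,\qquad H(t)=-\frac{1}{2\lambda(t)}\Delta+\lambda(t)f,\qquad \lambda(t)=\alpha t^p,\quad t\ge T_0>0, \tag{1.1}
$$

and returns a sample $X_t$ from $|\Psi(t)|^2$. Leng et al. [1] extended QHD to non-smooth problems, with the schedules $\lambda=t^3$ (**QHD-C**) and $\lambda=\alpha t^{1/3}$ (**QHD-NC**). They proved that QHD-NC on a box reaches any accuracy $\delta$ if its parameters are chosen according to $f$ and $\delta$. In their experiments, QHD-C escapes local minima in which the subgradient method remains.

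These results suggest that the only obstacles to a fixed schedule are local minima from which tunneling is too slow. To test this, take $0\le\theta<\pi/2$ and define on $\mathbb R^2$

$$
w=x_2\cos\theta-|x_1|\sin\theta,\qquad q=|x_1|\cos\theta+x_2\sin\theta,
$$

$$
f_\theta=|w|+g_*(q),\qquad g_*(q)=\max\{\tfrac14(1-q_+^2),\ \tfrac12(q-1)\}. \tag{1.2}
$$

The valley $w=0$ turns through the angle $2\theta$ at the origin, and its floor descends quadratically on both sides. The function is Lipschitz and coercive. Its only local minimizers are the two global ones, at $w=0$, $q=1$, where $f_\theta=0$.

**Our results.**

- We give a spectral criterion for a point to trap QHD permanently (Theorem 1). It holds in every dimension, for all $\alpha,p>0$.
- Every bend satisfies the criterion (Theorem 3), whereas nondegenerate saddles in straight valleys do not trap (Theorem 8). For $p\le3$, QHD therefore minimizes $f_\theta$ from every initial state **if and only if $\theta=0$** (Corollary 9).
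- At $\theta=\pi/4$, the subgradient method converges globally from almost every point, and the classical flow that QHD-C quantizes avoids the bend (Proposition 11).
- Failure can have probability close to one. This happens under the initialization of [1] (Theorem 5) and, at crossing valleys, under every initialization (Theorem 6).

| Local form of $f$ | Behavior of QHD at the origin |
|---|---|
| Straight V-shaped valley, quadratic descent | Escapes from every initial state |
| Bent V-shaped valley, quadratic descent | Trapped with positive probability for generic states |
| Bent square-root valley, linear descent | Trapped with positive probability for generic states |
| Bent V-shaped valley, slope $\varepsilon$ | Slow QHD-NC stalls until time $e^{c/\varepsilon}$ |
| $\lvert x_1x_2\rvert$, cubic descent of size $\varepsilon$ | QHD-NC trapped with probability tending to one as $\varepsilon\to0$ |

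*Table 1: Summary of results. The origin is not a local minimizer in any row.*

**Technical summary.** A particle in a V-shaped valley pays a zero-point energy of order $\lambda^{-2/3}$, and a bend lowers this cost by a fixed fraction. On the length scale $\lambda^{-2/3}$ of the wave function, quadratic descent gains only $\lambda^{-4/3}$. The particle must therefore tunnel to leave, and the tunneling rate is integrable in time. For escape from straight valleys, we use a Lyapunov argument to localize any mass that remains at the saddle. That mass would then be almost invariant under two anticommuting unitaries, which is impossible.

**Organization.** Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 prove trapping and escape. Section 6 compares QHD with classical methods.

## 2 Related work

**Quantum dynamics for optimization.** Convex objectives are analyzed in [1, 2, 3], and non-convex families on which adiabatic evolution is efficient in [4, 5]. Zhang, Leng and Li [6] use wave-packet spreading to leave smooth saddles.

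**Obstructions to annealing.** The closest earlier result is due to Jarret and Jordan [7]. They construct single-basin potentials on finite graphs with exponentially small spectral gaps, and point out that a small gap alone does not prove algorithmic failure. We prove failure of the dynamics itself, for all time, on a fixed function of two variables. The role of zero-point energy in landscapes with several local minima is studied in [8, 9].

**Geometric bound states.** Binding at bends is well known for waveguides [10, 11] and for potential channels [12, 13]. Lemma 4 adapts the trial function of Goldstone and Jaffe [11]. Confinement by crossing valleys is due to Simon [14]. Lemma 2 uses the corrected projection of Avron, Seiler and Yaffe [15] and is related to adiabatic theorems for resonances [16]. Lemma 10 follows the method of propagation observables [17].

**Classical saddle avoidance.** Gradient descent avoids smooth strict saddles from almost every point [18], and proximal methods avoid strict saddles on smooth active manifolds [19]. Theorem 8 is a quantum counterpart for flat active manifolds, with no exceptional initial states.

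## 3 An Overview of QHD and Its Traps

The domain $\Omega$ is $\mathbb R^d$, except in Section 4.3, where it is a box with Dirichlet boundary conditions. The objective is continuous, bounded below, and of at most polynomial growth. The quadratic forms of $H(t)$ share a domain, so (1.1) has a unitary propagator $U(t,s)$ [21]. We write

$$
\hbar=1/\lambda,\qquad \gamma=\dot\lambda/\lambda=p/t,\qquad \mathbf DO=\partial_tO+i[H,O].
$$

Thus $\frac{d}{dt}\langle\Psi,O\Psi\rangle=\langle\Psi,(\mathbf DO)\Psi\rangle$. Constants $c,C>0$ may change from line to line.

**Definition (Trap).** Let $\mathcal H_z$ be the closed subspace of initial states for which $\|1_{|x-z|>\rho}\Psi(t)\|\to0$ for every $\rho>0$. Let $\Pi_z$ be the orthogonal projection onto it. The point $z$ is a *trap* if $\Pi_z\neq0$.

Pairing $\Psi(t)$ with the evolution of $\Pi_z\Psi_0$ and applying Cauchy–Schwarz gives, for every unit vector $\Psi_0$ and every $\rho>0$,

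$$
\liminf_{t\to\infty}\mathbb P\big[|X_t-z|\le\rho\big]\ge\|\Pi_z\Psi_0\|^2. \tag{3.1}
$$

At a trap, the right side is positive on an open dense set of initial states. This set contains Gaussians of any fixed width with almost every center, because their overlap with a fixed nonzero vector is a nonzero analytic function of the center.

We use two standard facts about $A=-\frac12\Delta+V$ with continuous $V\ge0$ [22]. *Persson's theorem* states that $\inf\sigma_{\rm ess}(A)$ is the limit, as $R\to\infty$, of the infimum of $\langle\psi,A\psi\rangle$ over unit vectors supported in $|y|>R$. The *IMS formula* states that $A=\sum_j\chi_jA\chi_j-\frac12\sum_j|\nabla\chi_j|^2$ for a smooth partition $\sum_j\chi_j^2=1$.

## 4 Trapping of Continuous-time QHD

### 4.1 A spectral criterion

In this section, $V\ge0$ is continuous and positively homogeneous of degree $\kappa\in(0,2]$. Set

$$
A=-\tfrac12\Delta+V,\qquad \ell=\lambda^{-2/(2+\kappa)},\qquad \omega=\lambda\ell^\kappa=(\lambda\ell^2)^{-1}.
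$$

The dilation $x=\ell y$ turns $-\frac1{2\lambda}\Delta+\lambda V$ into $\omega A$. Note that $\omega$ is nondecreasing in $t$.

**Theorem 1.** *Suppose that $f(z+x)=f(z)+V(x)+O(|x|^\beta)$ as $x\to0$, with $\beta>\kappa$. If $A$ has at least $N$ eigenvalues below its essential spectrum, then $\dim\mathcal H_z\ge N$ for all $\alpha,p,T_0>0$.*

*Proof.* Take $z=0$ and $f(0)=0$, and put $r=f-V$. Increase $N$ if necessary so that the lowest $N$ eigenvalues are separated from the rest of the spectrum, and apply Lemma 2 below.

For $\ell\le1$, the inequality $|r(x)|>\eta\ell^\kappa/2$ forces $|x|/\ell\ge c\,\ell^{-(1-\kappa/\beta)}$, which is a positive power of $t$. Since $r$ grows polynomially, $\mathcal L(t)$ decays faster than every power of $t$. By (4.2), $U(t,T_0)^*P(t)U(t,T_0)$ converges in norm to a projection of rank $N$. For $\Psi_0$ in its range we have $\|\Psi(t)-P(t)\Psi(t)\|\to0$, so (4.1) gives $\Psi_0\in\mathcal H_0$. ∎

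**Lemma 2.** *Let $f=V+r$ on $\Omega$, and let $A_\ell$ be the Dirichlet restriction of $A$ to $\Omega/\ell$. Fix $\eta\in(0,\frac12)$. Suppose that for all $\ell\le1$ the lowest $N$ eigenvalues of $A_\ell$ lie at least $8\eta$ below the rest of its spectrum. Suppose also that for small $\ell$ they lie at least $8\eta$ below $\inf\sigma_{\rm ess}(A)$. Then there are orthogonal projections $P(t)$ of rank $N$ such that, whenever $\lambda(T)\ge1$ and $t\ge T$,*

$$
\|e^{c|x|/\ell}P(t)\|\le C, \tag{4.1}
$$

$$
\|U(t,T)^*P(t)U(t,T)-P(T)\|\le\frac{C}{T\omega(T)}+C\int_T^t\mathcal L(s)\,ds, \tag{4.2}
$$

*where*

$$
\mathcal L=\lambda\,\sup\big\{|r(x)|e^{-c|x|/\ell}:\ x\in\Omega,\ |r(x)|>\eta\ell^\kappa/2\big\}.
$$

*An empty supremum is zero. The constants do not depend on $r$ or $\alpha$.*

*Proof.* Let $j(u)$ be $u$ times a smooth cutoff that equals one for $|u|\le\eta/2$ and vanishes for $|u|\ge\eta$. Define

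$$
K=-\tfrac12\ell^2\Delta+\ell^{-\kappa}V+j(\ell^{-\kappa}r).
$$

Then $H=\omega K+\lambda r^\sharp$, with $|r^\sharp|\le|r|\,1_{|r|>\eta\ell^\kappa/2}$. After dilation, $K$ differs from $A_\ell$ by at most $\eta$ in norm. Let $P$ be the projection onto its lowest $N$ eigenvalues:

$$
P=\frac1{2\pi i}\oint R(\sigma)\,d\sigma,\qquad R(\sigma)=(\sigma-K)^{-1}.
$$

The contour has bounded length and stays at distance at least $\eta$ from the spectrum.

Let a prime denote differentiation in $\log\lambda$. The forms $K'$ and $K''$ are bounded by $C(K+1)$, uniformly in $r$, because $uj'(u)$ and $u^2j''(u)$ are bounded. Hence $P'$ and $P''$ are uniformly bounded. So are the self-adjoint operator

$$
Y=\frac1{2\pi}\oint R(\sigma)[P,P']R(\sigma)\,d\sigma \tag{4.3}
$$

and its derivative $Y'$. Since $P'=PP'+P'P$, we have $i[K,Y]=-[P,[P,P']]=-P'$. The operator $M=P+(\gamma/\omega)Y$ therefore satisfies

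$$
\mathbf DM=\frac{d}{dt}\Big(\frac\gamma\omega\Big)Y+\frac{\gamma^2}{\omega}Y'+i\lambda[r^\sharp,M]. \tag{4.4}
$$

It remains to prove localization. Work in $y=x/\ell$, and let $\varphi=c\min(|y|,n)$. Let $Ku=eu$ with $u$ a unit vector in the range of $P$. For small $\ell$, Persson's theorem and the IMS formula give constants $C_0,R_0$ with $K-e+C_01_{|y|\le R_0}\ge\eta$. The identity

$$
\langle e^\varphi u,(K-e)e^\varphi u\rangle=\tfrac12\big\||\nabla\varphi|e^\varphi u\big\|^2
$$

then bounds $\|e^\varphi u\|$ uniformly in $n$, provided $c^2\le\eta$. On $\mathbb R^d$ this argument applies to every $\ell$. On a box the bound is trivial when $\ell$ is bounded below. This proves (4.1).

Conjugation by $e^\varphi$ changes the form of $K$ by at most $Cc(K+1)$. For small $c$, the conjugated resolvents on the contour thus remain bounded from the dual of the form domain to the form domain. In particular, $e^\varphi P'e^{-\varphi}$ is bounded. Using $P'=PP'+P'P$ and then (4.3), we obtain $\|e^\varphi P'\|+\|e^\varphi Y\|\le C$.

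Consequently $HM$ is a bounded operator, which justifies (4.4), and the last term of (4.4) has norm at most $C\mathcal L$. Integration gives (4.2). ∎

### 4.2 Case I: bent valleys

**Theorem 3.** *Let $0<\theta<\pi/2$, $0<\kappa\le2$ and $b>0$. Suppose that $f=f(0)+b|w|^\kappa+O(|x|^\beta)$ near the origin, with $\beta>\kappa$. Then the origin is a trap for every schedule (1.1). In particular,*

$$
\liminf_{t\to\infty}\mathbb E[f_\theta(X_t)]\ge\tfrac14\|\Pi_0\Psi_0\|^2>0
$$

*on an open dense set of initial states.*

*Proof.* A dilation reduces the spectral condition to $b=1$. Apply Theorem 1, Lemma 4 and (3.1). ∎

**Lemma 4.** *For $0<\theta<\pi/2$, the operator $A=-\frac12\Delta+|w|^\kappa$ has an eigenvalue below its essential spectrum.*

*Proof.* Let $u>0$ and $e_*$ be the ground state and ground energy of $-\frac12\partial_w^2+|w|^\kappa$ on the line.

Take an angular partition $\chi_+^2+\chi_-^2+\chi_0^2=1$, with $\chi_\pm$ supported in $\pm x_1>0$ and $\chi_0$ vanishing near the two rays $w=0$. In either half-plane, $(q,w)$ are orthonormal coordinates, so $A\ge e_*$ on functions supported there. On the support of $\chi_0$ the potential tends to infinity. The IMS error is $O(|x|^{-2})$, so Persson's theorem gives $\inf\sigma_{\rm ess}(A)\ge e_*$.

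Now let $\psi=u(w)\zeta$ on $x_1>0$, with $\zeta$ real, and extend it evenly in $x_1$. Integration by parts gives

$$
\langle\psi,(A-e_*)\psi\rangle=\int_{x_1>0}u^2|\nabla\zeta|^2\,dx+\sin\theta\int_{\mathbb R}\zeta(0,x_2)^2\,(uu')(x_2\cos\theta)\,dx_2 .
$$

Choose $\zeta=\chi(x_1/n)+s\varphi$. Here $\chi$ is a cutoff equal to one near zero, and $\varphi\in C_c^\infty(\mathbb R^2)$ satisfies $\int\varphi(0,x_2)(uu')(x_2\cos\theta)\,dx_2=-1$. Since $\int uu'=0$, the right side equals $O(1/n)-2s\sin\theta+O(s^2)$. This is negative for small $s>0$ and large $n$. ∎

When $\kappa<1$, the trap survives every locally Lipschitz perturbation. For example, $|x_2-|x_1||^{1/2}+|x_1-1|$ has a single local minimizer, and its valley floor descends through the origin at constant slope. The origin is nevertheless a trap.

### 4.3 Case II: exact penalties under a slow schedule

We now use the setting of the non-convex convergence theorem of [1]. The domain is $\Omega=(-1,1)^2$, the schedule is $\lambda=\alpha t^{1/3}$, and the initial state is the Dirichlet ground state $\phi$ of $-\Delta$.

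**Theorem 5.** *Fix $0<\theta<\pi/2$ and $\delta>0$. There are $\alpha_0,\varepsilon_0,c>0$ with the following property. Let $f=|w|+\varepsilon g$, where $g$ is any $1$-Lipschitz function and $0<\varepsilon\le\varepsilon_0$. If $\alpha\le\alpha_0$ and $\lambda(T_0)\le\alpha_0$, then*

$$
\mathbb P\big[f(X_t)\le f(0)-\delta\varepsilon\big]\le\delta\qquad\text{for all } T_0\le t\le e^{c/\varepsilon}.
$$

*If also $|g(x)-g(0)|\le|x|^2$ and $\alpha\ge e^{-c/\varepsilon}$, this holds for all $t\ge T_0$, and $\|\Pi_0\phi\|^2\ge1-\delta$.*

*Proof.* Assume $g(0)=0$. First consider $\lambda\le1$. In the variable $s=\lambda^2$, the equation becomes

$$
i\tfrac23\alpha^3\,\partial_s\Psi=(-\tfrac12\Delta+sf)\Psi .
$$

For $\varepsilon=0$, the ground-state gap is positive and continuous on $0\le s\le1$. It is therefore bounded below uniformly for small $\varepsilon$. Let $P$ be the ground-state projection, and define $Y$ by (4.3) with derivatives taken in $s$. Along this flow, $P+\frac23\alpha^3Y$ has derivative $\frac23\alpha^3\partial_sY$. The initial state is within $O(\lambda(T_0)^2)$ of the range of $P$. Hence $\|(1-P)\Psi\|\le C\alpha_0^2$ while $\lambda\le1$.

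For $\lambda\ge1$, apply Lemma 2 with $N=\kappa=1$ and $r=\varepsilon g$. To check its hypotheses, note that the first eigenvalue of $A_\ell$ tends to that of $A$ as $\ell\to0$. The second is at least the second min–max value of $A$, which is strictly larger by Lemma 4 and simplicity of the ground state. For $\ell$ bounded below, the gap is uniform by compactness. The two definitions of $P$ agree at $\lambda=1$, where $1/(T\omega(T))=\alpha^3$.

The condition $|r|>\eta\ell/2$ forces $|x|/\ell\ge\eta/(2\varepsilon)$. Thus $\int^t\mathcal L\le Ct^{4/3}e^{-c'/\varepsilon}$, which is small for $t\le e^{c/\varepsilon}$.

If $|g|\le|x|^2$, the same condition also forces $|x|/\ell\ge c'\lambda^{1/3}$. Since $dt=3\alpha^{-3}\lambda^2d\lambda$, we then get $\int^\infty\mathcal L\le C\alpha^{-3}e^{-c'/\varepsilon}$, which is small for $\alpha\ge e^{-c/\varepsilon}$.

In both cases, $\Psi(t)$ is as close as we wish to a unit vector $u_t$ in the range of $P(t)$, over the stated times. In the second case, the proof of Theorem 1 gives the bound on $\|\Pi_0\phi\|$.

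Finally, the event in the theorem lies in the set $\{|x|\ge\delta,\ |w|\le2\varepsilon\}$. For $\ell\le\ell_0(\delta)$, the mass of $u_t$ there is small by (4.1). At earlier times, $u_t$ is bounded in $H_0^1$ and hence in $L^4$, while the set has area $O(\varepsilon)$. ∎

For comparison, grid search reaches accuracy $\delta\varepsilon$ with $O((\delta\varepsilon)^{-2})$ evaluations. Theorem 5 is consistent with the convergence theorem of [1]. It shows that the time required there can be exponential in the penalty weight $1/\varepsilon$, in two dimensions and without spurious local minima.

### 4.4 Case III: crossing valleys

**Theorem 6.** *Suppose that $A$ has compact resolvent and $p\le1+2/\kappa$. Let $f=V+\varepsilon g$, where $g$ is continuous, bounded below, and satisfies $|g(x)-g(0)|\le C|x|^\beta$ for some $\beta>\kappa$. Then for all $\alpha,T_0>0$ and every unit vector $\Psi_0$, we have $\|\Pi_0\Psi_0\|\to1$ as $\varepsilon\downarrow0$.*

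*Proof.* Assume $g(0)=0$ and, by density, $\Psi_0\in C_c^\infty$. Let $\Psi^\varepsilon$ denote the solution, and put $b=2p/(2+\kappa)$. The substitution

$$
\ell^{d/2}\Psi^0(t,\ell y)=e^{-ib|y|^2/(2\omega t)}\psi(t,y)
$$

gives

$$
i\partial_t\psi=\omega\,(A+\nu|y|^2)\psi,\qquad \nu=\frac{b(1+b-p)}{2\omega^2t^2}.
$$

The assumption on $p$ makes $\nu$ nonnegative and nonincreasing, so $\langle\psi,(A+\nu|y|^2)\psi\rangle$ is nonincreasing. For $\kappa=1$ and $\lambda=t^3$, this is the Lyapunov function of [1].

By compactness of the resolvent, the orbit of $\psi$ is relatively compact in $L^2$. The phase factor tends strongly to one, so the orbit of the dilated $\Psi^0$ is relatively compact too. Given $\delta>0$, we can therefore choose $N$, at a spectral gap of $A$, such that the projections of Lemma 2 satisfy $\|P^0(t)\Psi^0(t)\|\ge1-\delta$ for all large $t$.

As in Theorem 1, fix $T$ so large that the right side of (4.2) is at most $\delta$ for all $t\ge T$ and $\varepsilon\le1$. As $\varepsilon\to0$, we have $P^\varepsilon(T)\to P^0(T)$ strongly. We also have $\Psi^\varepsilon(T)\to\Psi^0(T)$. Indeed, the energy bound on $[T_0,T]$ gives weak limits that solve the equation with $\varepsilon=0$, and uniqueness and conservation of norm give strong convergence. Hence $\liminf_{\varepsilon\to0}\|\Pi_0\Psi_0\|\ge1-2\delta$. ∎

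The potential $V=|x_1x_2|$ qualifies. Following Simon [14], the scaling bound $-\frac14\partial_s^2+\frac a2|s|\ge ca^{2/3}$ yields $A\ge-\frac14\Delta+c(|x_1|^{2/3}+|x_2|^{2/3})$. Theorem 6 thus applies to QHD-NC on

$$
f(x)=|x_1x_2|+\varepsilon\,\big|1-|x|^3\big|.
$$

This function is weakly convex and semialgebraic, and all its local minimizers are global.

## 5 Escape of Continuous-time QHD

In this section, $f$ is Lipschitz on $\mathbb R^d$ and tends to infinity at infinity. *Stationary* means Clarke stationary. Put

$$
v=-i\hbar\nabla,\qquad E=H/\lambda=\tfrac12v^2+f,\qquad B_\xi=\tfrac12(\xi\cdot v+v\cdot\xi),
$$

where $\xi$ is a smooth, compactly supported vector field. Writing $\nabla\xi$ for its symmetrized Jacobian, we have

$$
\mathbf DE=-\gamma v^2,\qquad \mathbf DB_\xi=v\cdot(\nabla\xi)v-\tfrac14\hbar^2\Delta\operatorname{div}\xi-\xi\cdot\nabla f-\gamma B_\xi. \tag{5.1}
$$

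After shifting $f$ to be nonnegative, $\operatorname{Re}\langle fu,v^2u\rangle\ge-C\hbar\|u\|\|vu\|$. It follows that

$$
\|u\|_E:=\|u\|+\|Eu\|\asymp\|u\|+\|v^2u\|+\|fu\|
$$

uniformly in $t$. The operator domain is thus constant and is preserved by the evolution. The same inequality and (5.1) give $\frac d{dt}\|E\Psi\|^2\le C\gamma\hbar$. Hence $\|\Psi(t)\|_E\le C$ when $\Psi_0\in C_c^\infty$.

### 5.1 Warm-up: non-stationary points

**Proposition 7.** *Let $\Psi_0\in C_c^\infty$ be a unit vector.*

*(a) If $\mathcal K$ is compact and contains no stationary point, then $\int^\infty\gamma\,(\|v\Psi\|^2+\mathbb P[X_t\in\mathcal K])\,dt<\infty$. In particular, every trap is stationary.*

*(b) The spectral measure of $E(t)$ in $\Psi(t)$ converges weakly to a probability measure $\mu$ on the stationary values of $f$. Moreover, $\mu(\{f(z)\})\ge\|\Pi_z\Psi_0\|^2$ for every $z$.*

*Proof.* (a) The first identity in (5.1) bounds $\int\gamma\|v\Psi\|^2dt$. By convex separation and upper semicontinuity of the Clarke subdifferential, each point of $\mathcal K$ has a direction along which $\nabla f$ is uniformly positive nearby. A partition of unity gives $\xi$ with $\xi\cdot\nabla f\ge1_{\mathcal K}$ almost everywhere. Multiply the second identity by $\gamma$ and integrate by parts, using that $\langle B_\xi\rangle$ is bounded. The claim about traps follows from (3.1) and density.

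(b) For non-real $\sigma$, commuting $v$ through the resolvent gives

$$
\frac d{dt}\langle\Psi,(E-\sigma)^{-1}\Psi\rangle=O\big(\gamma(\|v\Psi\|^2+\hbar^2)\big),
$$

which is integrable. The spectral measures are tight, so they converge. The resolvent identity also gives

$$
\|((E-\sigma)^{-1}-(f-\sigma)^{-1})\Psi\|\le C(\|v\Psi\|+\hbar).
$$

Thus $f(X_t)$ converges in law to $\mu$ along every sequence $t\to\infty$ on which $\|v\Psi\|\to0$. Both remaining claims follow from (a) and (3.1). ∎

### 5.2 Straight valleys

**Theorem 8.** *Let $0<p\le3$. Suppose that near the origin, in orthonormal coordinates $x=(x',x'')$,*

$$
f(x)=V(x'')+g(x).
$$

*Here $V$ is Lipschitz, positively homogeneous of degree one, and positive away from zero. The function $g$ is $C^3$ with $\nabla g(0)=0$, and $\mathsf H=\nabla^2_{x'x'}g(0)$ is invertible with a negative eigenvalue. Suppose that no other stationary point has the value $f(0)$. Then $\mu(\{f(0)\})=0$ in Proposition 7, and the origin is not a trap.*

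**Corollary 9.** *Let $0<p\le3$. Then $f_\theta(X_t)\to\min f_\theta$ in probability for every initial state if and only if $\theta=0$.*

*Proof of Corollary 9.* For $\theta>0$, use Theorem 3 and (3.1). For $\theta=0$, the only stationary points are the origin and the minimizers, so Theorem 8 gives $\mu=\delta_0$. Since $\|E\Psi\|$ is bounded, $\mathbb E f_0(X_t)\le\langle\Psi,E\Psi\rangle\to0$. Convergence in probability extends to all initial states by density. ∎

*Proof of Theorem 8.* Assume that $f(0)=0$ and that $\mathsf H$ is diagonal with $\mathsf H_{11}=-\nu^2$, $\nu>0$. Put

$$
F=V(x'')+\tfrac12x'\cdot|\mathsf H|x'\asymp|x''|+|x'|^2.
$$

Suppose that $\mu(\{0\})>0$. Take $u$, $t_n$ and $I_n$ from Lemma 10 below, with $J$ large. Define

$$
a_\pm(t)=\Big(\frac{\pi}{2\nu\lambda(t_n)}\Big)^{1/2}e^{\mp\nu(t-t_n)},\qquad W_\pm=\exp\big(i\lambda(\dot a_\pm x_1-a_\pm v_1)\big).
$$

At $t_n$ we have $\lambda(a_+\dot a_--\dot a_+a_-)=\pi$. The Weyl relations therefore give $W_+W_-=-W_-W_+$ at that time.

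Let $f_1=f+\frac12\nu^2x_1^2$, so that $|\partial_1f_1|\le CF$ near zero. For either sign, $W$ is a translation by $ae_1$ times a phase. Using $\ddot a=\nu^2a$, we compute

$$
\mathbf DW=i\lambda W\big[f_1(x+ae_1)-f_1(x)+\gamma\dot a\,(x_1+a/2)\big].
$$

Work on the half of $I_n$ where $a$ decays away from $t_n$, so that $|a|\le C\lambda^{-1/2}$. Since $F(x\pm ae_1)\le2F(x)+Ca^2$, Cauchy–Schwarz gives

$$
|\langle u,(\mathbf DW)u\rangle|\le C\lambda^{1/2}\big(\langle u,Fu\rangle+\hbar+\gamma^2\big).
$$

By Lemma 10 and $p\le3$, the total change of $\langle u,(W-1)u\rangle$ over this half tends to zero. At its far endpoint $|a|\le\lambda^{-2}$, so there $\|(W-1)u\|\le C\lambda|a|\to0$.

Since $W$ is unitary, it follows that $\|(W_\pm-1)u\|\to0$ at $t_n$ for both signs. Anticommutation then forces $\|u(t_n)\|\to0$, a contradiction. Finally, Proposition 7(b) shows that $\Pi_0$ vanishes on a dense set. ∎

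**Lemma 10.** *In the setting above, suppose that $\mu(\{0\})>0$, and fix $J>0$. There are times $t_n\to\infty$ and a function $u(t)$, supported in any prescribed neighborhood of zero, such that $\|u\|+\|vu\|\le C$ and $\liminf_n\|u(t_n)\|>0$. Moreover, with $I_n=\{|t-t_n|\le J\log t_n\}$,*

$$
\int_{I_n}\Big(\|(\partial_t+iH)u\|+\lambda^{1/2}\langle u,Fu\rangle\Big)dt\to0.
$$

*Proof.* All estimates are for large $t$.

**Step 1: a modified energy.** Let $\xi=\frac23\chi\,((\operatorname{sgn}\mathsf H)x',x'')$. Here $0\le\chi\le1$ is a smooth cutoff equal to one near zero, with small support and with $|x||\nabla\chi|$ small. By Euler's identity for $V$ and Taylor's formula for $g$, the function $\xi\cdot\nabla f$ is Lipschitz, and we can arrange

$$
\|\nabla\xi\|\le0.67,\qquad \xi\cdot\nabla f\ge0.66\,\chi F,\qquad \chi|f|\le1.01\,\chi F.
$$

Set $L=E+\gamma B_\xi$, $G=-\gamma^{-1}\mathbf DL$ and $S=\frac12v^2+\chi F$. By (5.1),

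$$
G=v\cdot(1-\nabla\xi)v+\xi\cdot\nabla f+\tfrac14\hbar^2\Delta\operatorname{div}\xi+(1+1/p)\gamma B_\xi.
$$

Since $\pm B_\xi\le CS$, we obtain the form inequalities

$$
0.65\,S-C\hbar^2\le G\le C(S+\hbar^2),\qquad \operatorname{Re}(\chi L)\le1.02\,S+C\hbar^2. \tag{5.2}
$$

The operator $L$ is self-adjoint, with graph norm equivalent to $\|\cdot\|_E$. Expanding the commutators requires only first derivatives of $f$ and $\xi\cdot\nabla f$, and gives

$$
\|[L,v]\psi\|\le C\hbar\|\psi\|_E,\qquad |\langle\psi',[L,G]\psi\rangle|\le C\hbar\big(\|\psi\|_*\|\psi'\|_E+\|\psi'\|_*\|\psi\|_E\big), \tag{5.3}
$$

where $\|\psi\|_*=\|v\psi\|+(\hbar+\gamma)\|\psi\|$.

**Step 2: a bounded Lyapunov function.** Let $1\le m(t)\le\lambda^{3/5}$ be either constant or proportional to $\lambda^{3/5}$. For $k=\pm1$, put

$$
\Lambda=mL,\qquad R_\sigma=(\Lambda-k-i\sigma)^{-1},\qquad \Phi=R_1\Psi,\qquad \Theta_k=\langle\Psi,\arctan(\Lambda-k)\Psi\rangle.
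$$

Differentiating $\arctan(\Lambda-k)=\int_1^\infty\operatorname{Re}R_\sigma\,d\sigma$ gives

$$
\dot\Theta_k=\frac{\dot m}{m}\langle\Phi,\Lambda\Phi\rangle+\gamma m\operatorname{Re}\int_1^\infty\langle R_{-\sigma}\Psi,GR_\sigma\Psi\rangle\,d\sigma.
$$

The integrand equals $\langle\Psi,GR_\sigma^2\Psi\rangle-\langle R_{-\sigma}\Psi,[\Lambda,G]R_\sigma^2\Psi\rangle$. Since $\int_1^\infty R_\sigma^2\,d\sigma=iR_1$, the first term contributes

$$
\operatorname{Re}\,i\langle\Psi,G\Phi\rangle=-\langle\Phi,G\Phi\rangle-\tfrac1{2i}\langle\Phi,[\Lambda,G]\Phi\rangle.
$$

To bound the commutator terms, use $R_\sigma\Psi=\Phi+i(\sigma-1)R_\sigma\Phi$ and the first part of (5.3). For $n=1,2$ and $|\sigma|\ge1$ these give

$$
\|vR_\sigma^n\Psi\|\le C|\sigma|^{1-n}(\|v\Phi\|+\hbar m),\qquad \|R_\sigma^n\Psi\|_E\le C|\sigma|^{-n}.
$$

The second part of (5.3) now yields

$$
\dot\Theta_k\le\frac{\dot m}{m}\langle\Phi,\Lambda\Phi\rangle-\gamma m\langle\Phi,G\Phi\rangle+C\gamma\hbar m^2\big(\|v\Phi\|+\hbar m+\gamma\big). \tag{5.4}
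$$

Because $\hbar m^{3/2}\le\lambda^{-1/10}$ and $p\le3$, the last term is at most $o(1)\,\gamma m\|v\Phi\|^2$ plus an integrable function independent of $m$.

**Step 3: mass away from the origin.** Choose a smooth cutoff $\chi_1$, equal to one near zero and supported both in the prescribed neighborhood and in $\{\chi=1\}$. No other stationary point lies at level zero. Hence there are $\delta\in(0,1)$ and $\zeta\in C_c^\infty$, supported away from all stationary points, such that wherever $\chi_1\ne1$, either $\zeta=1$ or $|f|\ge\delta$. We have

$$
\|\zeta\Phi\|\le\|\zeta\Psi\|+C\hbar m,\qquad \|1_{|f|\ge\delta}\Phi\|\le C\big(m^{-1/2}+\|v\Phi\|+\gamma\big). \tag{5.5}
$$

The first bound comes from commuting $\zeta$ with $R_1$. For the second, pair $L\Phi$, whose norm is $O(1/m)$, with $\max(-1,\min(f,1))\Phi$.

Split $\langle\Phi,\Lambda\Phi\rangle$ using $\chi$ and $1-\chi$. Bound the first part by (5.2). Bound the second by (5.5) and $\Lambda\Phi=\Psi+(k+i)\Phi$. Since $0.6\cdot1.02<0.65$, Young's inequality and (5.4) give

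$$
\dot\Theta_k\le-0.01\,\gamma m\langle\Phi,S\Phi\rangle+\rho(t)+C\dot m\,m^{-3/2}. \tag{5.6}
$$

Here $\rho$ is independent of $m$. It includes $C\gamma\|\zeta\Psi\|^2$ and is integrable by Proposition 7(a).

**Step 4: $\Phi$ does not vanish.** Let $\mu_0=\mu(\{0\})$ and $D=\frac\pi2\int\operatorname{sgn}(s)\,d\mu(s)$. Since $L-E=\gamma B_\xi$, the spectral measure of $L$ also converges to $\mu$. For constant $m$, therefore,

$$
\lim_{m\to\infty}\lim_{t\to\infty}\Theta_k=D-\tfrac\pi4k\mu_0.
$$

Given $\epsilon>0$, choose $m(t)=m_0(\lambda(t)/\lambda(T))^{3/5}$, with first $m_0$ and then $T$ large. Integrating (5.6) from $T$ gives $\Theta_1(t)\le D-\frac\pi4\mu_0+\epsilon$ for all $t\ge T$. Freezing $m$ at time $t$ and integrating (5.6) from $t$ to infinity gives $\Theta_{-1}(t)\ge D+\frac\pi4\mu_0-\epsilon$.

Now $\arctan(s+1)-\arctan(s-1)\le C/(1+(s-1)^2)$. Taking $\epsilon$ small and $k=1$, we conclude that $\|\Phi(t)\|\ge c$ for $t\ge T$. Since $\Theta_1$ is bounded, (5.5) and (5.6) also give

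$$
\int_T^\infty\gamma\,\big(m\langle\Phi,S\Phi\rangle+\|(1-\chi_1)\Phi\|^2\big)\,dt<\infty. \tag{5.7}
$$

**Step 5: choice of intervals.** By (5.7), there are intervals $I_n$ on which the average of the bracket tends to zero. Put $u=\chi_1\Phi$. From $\mathbf DR_1=-R_1(\mathbf D\Lambda)R_1$, the bounds (5.2), and $\|S^{1/2}R_1^*\|\le C$, we get

$$
\|(\partial_t+iH)u\|\le C\big(\gamma+\hbar+(1+\gamma m)\langle\Phi,S\Phi\rangle^{1/2}\big).
$$

Its integral over $I_n$ is $O\big((\gamma+\hbar+m^{-1/2}+\gamma m^{1/2})\log t_n\big)$. This tends to zero because $m^{1/2}=O(t^{9/10})$. In particular, $\|u\|$ is nearly constant on $I_n$. Its average there is bounded below, so $\|u(t_n)\|$ is too. Finally, $\int_{I_n}\lambda^{1/2}\langle u,Fu\rangle\,dt=O(\lambda^{-1/10}\log t_n)\to0$. ∎

## 6 Comparison with Classical Algorithms

### 6.1 Subgradient and momentum methods

After a rotation, $f_{\pi/4}$ becomes the complementarity penalty

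$$
f(x)=|w|+g_*(q),\qquad w=\min(x_1,x_2),\quad q=\max(x_1,x_2). \tag{6.1}
$$

QHD-C is the quantization of Nesterov's flow $\ddot X+\frac3t\dot X+\nabla f(X)=0$ [2, 20]. By a *solution* of this flow we mean a curve with locally Lipschitz velocity that, for almost every $t$, lies at a point of differentiability and satisfies the equation. Solutions exist for almost every initial position and velocity, since $\nabla f$ is bounded and locally of bounded variation [23].

**Proposition 11.** *Let $f$ be given by (6.1).*

*(a) If $0<s_k\le1$, $s_k\to0$ and $\sum s_k=\infty$, the subgradient method with steps $s_k$ satisfies $f(x^{(k)})\to0$ from almost every starting point.*

*(b) No solution of Nesterov's flow converges to the origin.*

*Proof.* (a) Each update is piecewise affine with invertible pieces, so almost every orbit avoids the points of non-differentiability. A step moves the larger coordinate by $-s_kg_*'(q_k)$ and the smaller by $-s_k\operatorname{sgn}w_k$.

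While $q_k\le0$, the sum of the coordinates grows by $s_k$, so eventually $q_k>0$. Thereafter $q_{k+1}\ge(1+s_k/2)q_k$ if $q_k<1$, and $q_{k+1}\ge q_k-s_k/2$ otherwise. Hence $\liminf q_k\ge1$. For large $k$ this gives $|w_{k+1}|\le\max(|w_k|-s_k,s_k)$, so $w_k\to0$. The coordinates then keep their order, and $q_k\to1$.

(b) Suppose $X\to0$. With $s=t^2/2$ and $Y=t^2X$, the equation reads $Y''=-\nabla f(X)$, and $Y=o(s)$. Let $Q=\max(Y_1,Y_2)$ and $W=\min(Y_1,Y_2)$. For large $s$,

$$
Q''=Q_+/(4s),\qquad W''=-\operatorname{sgn}W,
$$

apart from transversal crossings of the diagonal. At such a crossing the two velocities are exchanged and $Q'$ increases.

Thus $Q$ is convex. Since $Q=o(s)$, we have $Q'\le0$ throughout, so both velocities are nonpositive at each crossing. Every crossing therefore increases $|W'|$, and $e=\frac12W'^2+|W|$ is nondecreasing and eventually positive.

If $\lim Q>0$, then $Q''$ is not integrable. If $\lim Q<0$, then eventually $(Y_1+Y_2)''=1$. Both cases contradict $Y=o(s)$, so $Q\downarrow0$.

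Now $W$ cannot remain nonnegative, since then $W''\le-1$. Each time it becomes negative, it returns to zero with velocity $\sqrt{2e}$. Once $Q<e$, it then meets $Q$ with positive velocity, which contradicts $Q'\le0$. ∎

Both QHD and the subgradient method factorize over sums of functions of disjoint variables. Consider the sum of $n$ copies of (6.1), with a fixed schedule and initial state $\Psi_0^{\otimes n}$. The subgradient method still succeeds almost surely. For QHD, the upper limit of the probability of a gap below $1/8$ is at most $(1-\|\Pi_0\Psi_0\|^2)^n$.

### 6.2 Discussion and limitation

Our results concern continuous time and space. A fixed grid or time step eventually stops resolving the bound state, and we make no claim about that regime.

Theorem 3 shows that the capture probability is positive but does not estimate it. Theorems 5 and 6 give probabilities near one only for small $\varepsilon$, and Theorem 5 only for slow schedules.

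Permanent trapping in our Lipschitz examples uses a valley floor that is level to first order. Under a small linear tilt, we prove only the exponentially long stall of Theorem 5.

## 7 Conclusion

Non-smooth landscapes contain traps for QHD that are not local minimizers. They arise from bound states of the leading homogeneous part of the objective, and an arbitrarily slight bend in a valley suffices to create one. The absence of spurious local minima therefore does not guarantee global convergence under a fixed schedule, even for weakly convex semialgebraic functions.

Two questions remain open. We have not proved a converse to Theorem 1 at general junctions of valleys, where embedded eigenvalues may matter. It is also unknown whether smoothing the objective on a scale that shrinks more slowly than $\ell(t)$ removes these traps while preserving the advantages of QHD.
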